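# Working Rank Lower Bounds for Region Selection in Regularized Tensor Generalized Estimating Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor generalized estimating equations (GEE) replace the $p^D$ coefficients of an image predictor by the $DRp$ entries of a rank-$R$ decomposition, and select regions by penalizing those entries. We show that this reduction can be lost entirely when the goal is exact selection. Our results assume continuously distributed images. They concern non-interpolating roots that are local minimizers or satisfy a stability condition, with the penalty and working correlation chosen from a countable set. For every $D\ge2$ and all large $p$, we construct a signal of CP rank $O(\log^4p)$ whose support is, almost surely, recovered by no such root of working rank below $p^{D-1}$, whatever the sample size. In the normal model this threshold is exact, whereas thresholding an unpenalized low rank fit succeeds with $O(p\log^4p)$ scans. The key step is to show that the support of a tensor of polylogarithmic rank can have the largest possible box covering number. We also give rank-two signals for which consistency without false positives requires a working rank above $\sqrt p$.

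## 1. Introduction

A longitudinal imaging study usually has two aims: to predict a clinical outcome from brain scans, and to locate the regions associated with it. Both are difficult because an image with $D$ modes of length $p$ has $p^D$ voxels. Zhou, Li and Zhu (2013) addressed this by giving the coefficient array a low rank CANDECOMP/PARAFAC (CP) decomposition. Zhang et al. (2014) carried the idea to repeated measurements through tensor GEE. For region selection, both articles apply a sparsity penalty to the entries of the CP factors. The asymptotic results of Zhang et al. (2014) concern the unpenalized estimator at the true rank. It is natural to ask whether they extend to selection, perhaps with a somewhat larger working rank.

This question leads to a covering problem, because the support of a rank-one array is a Cartesian product, or box. For matrices, the number of boxes needed to cover a support has been studied in communication complexity and polyhedral combinatorics. The unique disjointness pattern of de Wolf (2003) is the support of a $p\times p$ matrix of rank $O(\log p)$, and needs at least $p^{\log_2(3/2)}$ boxes (Kaibel and Weltge, 2015). The closest result to ours is that of Kwan, Sauermann and Zhao (2022). Their matrix has rank at most $L$ and needs at least $p/L$ boxes, where $L=\exp\{O(\sqrt{\log p}\,\log\log p)\}$. Outer products of such matrices need at most $p^{\lfloor D/2\rfloor}$ boxes, which for $D\ge3$ is far below the general upper bound $p^{D-1}$. At fixed rank, Shitov (2019) proved a lower bound of order $\sqrt p$ for nonnegative factorizations of generic distance matrices.

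In this article, we find the working rank that factor penalization needs in the worst case over signals of CP rank $O(\log^4p)$. We assume continuous images and consider the regular roots defined in Section 2.3. Almost surely, such a root excludes an irrelevant voxel only if each of its rank-one terms vanishes there. We then construct a signal whose support needs exactly $p^{D-1}$ boxes. Selecting it takes more parameters than there are voxels. At any polylogarithmic working rank, detecting even half of the region costs $p^D/\mathrm{polylog}(p)$ false positives.

The contribution is both statistical and combinatorial. Statistically, we identify a limit of regularized tensor GEE that persists with any number of subjects, with a correct working correlation, and with a folded concave penalty. Combinatorially, we replace the nearly maximal covering number of Kwan, Sauermann and Zhao by the exact maximum, reduce the rank to a power of $\log p$, and do so for every order $D$.

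Section 2 sets up the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Regularized Tensor Generalized Estimating Equations

### 2.1 Notations and Preliminaries

Fix $D\ge2$ and write $[p]=\{1,\dots,p\}$. A *voxel* is an element $v\in[p]^D$, and $\mathrm{supp}(B)=\{v:B(v)\ne0\}$. At working rank $R$, the parameter $\beta$ collects the entries of the factors $\beta_d^{(r)}\in\mathbb R^p$, and
$$B_\beta=\sum_{r=1}^R\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)}.$$
The CP rank of an array is the smallest $R$ for which it has this form. The true signal is $B_0$, with CP rank $R_0$ and support $S_0$. A *false positive* of $\widehat B$ is a voxel in $\mathrm{supp}(\widehat B)\setminus S_0$.

A *box* is a set $A_1\times\cdots\times A_D$ whose sides $A_d$ are arbitrary subsets of $[p]$. A *line* in direction $d$ is obtained by fixing all coordinates except the $d$-th. The *box covering number* $\mathrm{bc}(S)$ is the smallest number of boxes whose union is $S$. Intersecting $S$ with all lines in one direction shows that $\mathrm{bc}(S)\le p^{D-1}$. The factors determine a union of $R$ boxes,
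$$\mathcal S(\beta)=\bigcup_{r=1}^R\mathrm{supp}(\beta_1^{(r)})\times\cdots\times\mathrm{supp}(\beta_D^{(r)})\ \supseteq\ \mathrm{supp}(B_\beta).$$
The letter $C$ denotes constants that depend only on $D$.

### 2.2 Estimating Equations and Regularization

Subject $i\le n$ has response $Y_{ij}$ and image $X_{ij}$ at visit $j\le m$. As in the theory of Zhang et al. (2014), we leave out vector covariates. Let $\theta(\beta)\in\mathbb R^{nm}$ have entries $\theta_{ij}=\langle B_\beta,X_{ij}\rangle$. Let $\mu$ be the mean function, $\Lambda_i=\mathrm{diag}\{\mu'(\theta_{ij})\}_j$, and $W$ the working correlation matrix. Stack the weighted residuals
$$\Lambda_i^{1/2}W^{-1}\Lambda_i^{-1/2}\{Y_i-\mu(\theta_i)\}$$
into a vector $\psi(\theta)$. For a penalty $P$, the regularized tensor GEE is
$$G_k(\beta):=n^{-1}\psi\{\theta(\beta)\}^{\mathsf T}\frac{\partial\theta(\beta)}{\partial\beta_k}-\mathrm{sign}(\beta_k)P'(|\beta_k|)=0\quad\text{whenever }\beta_k\ne0,\tag{1}$$
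together with the usual subgradient condition at the zero coordinates.

### 2.3 Regular Roots

If the link is the identity, or if $W=I$, then $n^{-1}\psi=-\nabla L$ for a weighted least squares or negative log-likelihood loss $L$. In these cases (1) is the stationarity condition of
$$F(\beta)=L\{\theta(\beta)\}+\sum_kP(|\beta_k|).$$
In other cases there need not be an objective function. We therefore call a root $\hat\beta$ *regular* if $\psi\{\theta(\hat\beta)\}\neq0$ and one of the following holds.

1. The objective $F$ exists and $\hat\beta$ is a local minimizer, not necessarily a strict one.
2. The root is *stable*. To define this, let $K$ index the nonzero coordinates, except those in modes $2,\dots,D$ that equal one. We require that $P$ be twice continuously differentiable near $|\hat\beta_k|$ for $k\in K$, and that $\partial G_K/\partial\beta_K$ have a negative definite symmetric part at $\hat\beta$.

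The exception in the definition of $K$ accommodates the customary normalization of CP factors. The requirement $\psi\ne0$ says that the fit does not interpolate the responses. It is automatic for logistic models and for nonzero lasso roots. We write $\widehat B=B_{\hat\beta}$.

## 3. Theory

### 3.1 Zeros of the Regularized Estimator

The lower bounds use two conditions.

**(C1)** For each $v\notin S_0$, the vector $\{X_{ij}(v)\}_{i,j}\in\mathbb R^{nm}$ has a conditional density given the responses and all other voxels.

**(C2)** The function $\mu$ is twice continuously differentiable with $\mu'>0$. The matrix $W$ is positive definite. The penalty is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. The pair $(P,W)$ belongs to a fixed countable set, within which it may depend on the data in any way.

Condition (C1) holds if the images have a joint density and the responses depend on them only through the true linear predictors. It allows spatial and temporal correlation. Condition (C2) covers the lasso, bridge, elastic net and SCAD penalties tuned over a grid. It also covers any estimated working correlation recorded to finitely many decimals.

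**Theorem 1.** *Under (C1) and (C2), almost surely, every regular root at every working rank satisfies*
$$\mathrm{supp}(\widehat B)\setminus S_0=\mathcal S(\hat\beta)\setminus S_0.$$
*In particular, $\mathrm{supp}(\widehat B)=S_0$ requires $R\ge\mathrm{bc}(S_0)$.*

Thus the terms of the true signal may cancel at a voxel, but the terms of the estimate do not reproduce that cancellation. No condition on $n$ or $m$ is needed.

### 3.2 Lower Bound for Fixed Rank

The difficulty already appears at rank two. For $t\in\mathbb R^p$ with $p\ge2$, let $B_t(v)=t_{v_1}-t_{v_2}$.

**Theorem 2.** *For Lebesgue almost every $t$, there is an $\eta>0$, not depending on $n$ or $m$, with the following property. If $B_0=B_t$ and (C1) and (C2) hold, then almost surely every regular root with $R\le\sqrt p$ either has a false positive or satisfies $\|\widehat B-B_0\|_F\ge\eta$.*

*On the other hand, every $B_t$ is a sum of $2\lceil\sqrt p\rceil$ outer products, each vanishing on $\{v_1=v_2\}$.*

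For $64\times64$ images, the size simulated by Zhang et al. (2014), working rank eight is therefore too small for some rank-two signals. A guarantee of consistent estimation and selection for regular roots at the true rank needs an assumption beyond low rank.

### 3.3 Lower Bound for Diverging Rank

When the true rank may grow slowly, the covering number can reach its maximum.

**Theorem 3.** *For every $D\ge2$ and all sufficiently large $p$, there is an array $B_0$ with nonnegative integer entries and CP rank $R_0\le C\log^4p$ such that:*

*(a) $\mathrm{bc}(S_0)=p^{D-1}$;*

*(b) every union of $R$ boxes that contains at least half of $S_0$ contains at least $p^D/(50R)-Cp$ voxels outside $S_0$.*

The next proposition shows that (a) forces $R_0\ge\{1/2-o(1)\}\log p/\log\log p$. The rank in Theorem 3 is thus optimal up to the power of the logarithm.

**Proposition 1.** *For $p\ge2$, every array of CP rank $r$ has a support whose box covering number is at most $Cp^{D-1-1/(r+1)}\log^2p$.*

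We now state the consequence for region selection. In the *normal model*, the voxels are independent standard normal variables, $m$ is fixed, and $Y_{ij}=\langle B_0,X_{ij}\rangle+\epsilon_{ij}$. The vectors $\epsilon_i\sim N(0,\sigma^2\Sigma)$ are independent of each other and of the images, with $\sigma>0$ and $\Sigma$ a positive definite correlation matrix.

**Theorem 4.** *Let $B_0$ be the signal of Theorem 3.*

*(a) Under (C1) and (C2), for every $n$ and $m$, almost surely no regular root with $R<p^{D-1}$ has $\mathrm{supp}(\widehat B)=S_0$. Moreover, almost surely every regular root that selects at least half of $S_0$ has at least $p^D/(50R)-Cp$ false positives.*

*(b) In the normal model, fix $p$ and $W$ and take $R=p^{D-1}$. Use the SCAD penalty with tuning parameter $\rho_n\to0$ such that $\sqrt n\rho_n\to\infty$. With probability tending to one as $n\to\infty$, some regular root has $\mathrm{supp}(\widehat B)=S_0$.*

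*(c) In the normal model, suppose $nm\ge C(1+\sigma^2)p\log^4p$. With probability tending to one as $p\to\infty$, every array $\widetilde B$ of CP rank at most $R_0$ whose residual sum of squares is at most that of $B_0$ satisfies $\{v:|\widetilde B(v)|>1/2\}=S_0$.*

Parts (a) and (b) locate the threshold exactly. Part (c) shows that a number of scans nearly linear in $p$ already determines the region. The failure in (a) is therefore caused by imposing sparsity on the factors.

## 4. Discussion

For regular roots and continuous images, low CP rank does not ensure that factor penalization can select a region economically. The relevant quantity is the covering number of the region, which can be maximal at polylogarithmic rank. This gives a reason to threshold the assembled array when selection is the goal.

The results have several limits. They are worst-case statements, and a signal built from a few nonnegative outer products, such as a square or a T-shape, is unaffected. The construction in Theorem 3 is random and its constants are large. Theorem 4(c) makes no claim about computation. Theorem 1 does not cover nonregular roots, at which an alternating algorithm could stop. If the selected region is read from the factors as $\mathcal S(\hat\beta)$, however, Theorem 3 applies to every estimator.

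We leave open the best power of $\log p$ in Theorem 3, and the worst-case working rank for signals of a fixed CP rank.

## Appendix: Technical Proofs

### Outline of the proofs

Theorem 1 follows by varying the data at one voxel. Theorem 2 is a dimension count in the spirit of Fiorini, Rothvoß and Tiwary (2012) and Shitov (2019), extended to signed factors and to limits of factorizations.

Theorem 3 takes most of the work. As in Kwan, Sauermann and Zhao (2022), the signal is a polynomial in an intersection size. Lemmas 1–3 establish its random properties, and Lemma 4 uses them to control every box. A weighting argument then gives the exact covering number.

Several ideas are borrowed, although we prove the versions we need. Lemma 1 is an expansion property of tabulation hashing (compare Thorup, 2013). Lemma 2 is related to the corruption bound of Razborov (1992) and uses the restriction to a dense subcube of Göös et al. (2016). Correcting weights by local signed configurations is familiar from fractional decompositions (Barber et al., 2017). The random covering step in Proposition 1 follows Alon (1986).

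### Proof of Theorem 1

By countability, we may fix $P$, $W$, $R$, a voxel $v\notin S_0$ and a term $r$. We must show that, almost surely, no regular root has $B_\beta(v)=0$ while its $r$-th term is nonzero at $v$. This event is a projection of a Borel set, so it is measurable in the completed probability space. Condition on all data except $x=\{X_{ij}(v)\}_{i,j}$. By (C1), it suffices to show that the exceptional values of $x$ form a Lebesgue null set.

Write $\theta(\beta)=\theta^-(\beta)+B_\beta(v)x$, where $\theta^-$ does not involve $x$. Let $\mathcal Z=\{\beta:B_\beta(v)=0\}$. Let $\mathcal O$ be the open set on which the $r$-th term is nonzero at $v$ and $\psi\{\theta^-(\beta)\}\ne0$. For $\beta\in\mathcal Z$ and any nonzero coordinate $k$,
$$G_k(\beta,x)-G_k(\beta,x')=n^{-1}\psi\{\theta^-(\beta)\}^{\mathsf T}(x-x')\,\frac{\partial B_\beta(v)}{\partial\beta_k}.\tag{2}$$
Let $k_0$ index entry $v_1$ of $\beta_1^{(r)}$. On $\mathcal O$, both $\beta_{k_0}$ and $\partial B_\beta(v)/\partial\beta_{k_0}$ are nonzero. Hence, for each $\beta\in\mathcal O\cap\mathcal Z$, the set $H_\beta=\{x:G_{k_0}(\beta,x)=0\}$ is an affine hyperplane. We show that countably many of these hyperplanes contain all exceptional $x$.

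*Local minimizers.* On $\mathcal Z$, the objective $F$ does not depend on $x$. Consider the open balls $U\subset\mathcal O$ with rational center and radius. Whenever $F$ attains its infimum on $U\cap\mathcal Z$, fix a minimizer $\beta_U$.

Suppose $\hat\beta\in\mathcal O\cap\mathcal Z$ is a local minimizer for some $x$. Then it minimizes $F$ over one such ball $U$. Since $F(\beta_U)=F(\hat\beta)$, the point $\beta_U$ also minimizes $F$ over $U$. Therefore $x\in H_{\beta_U}$.

*Stable roots.* Fix $K$ and the values, zero or one, of the other coordinates. There are finitely many choices. Let $\mathcal M$ be the set of pairs $(\beta,x)$ such that $\beta\in\mathcal O\cap\mathcal Z$ is a stable root of this form for $x$. Every point of $\mathcal M$ has a convex product neighborhood on which, for some $c>0$,
$$\langle G_K(\beta,x)-G_K(\beta',x),\,\beta_K-\beta_K'\rangle\le-c\|\beta-\beta'\|^2.$$

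Suppose that $(\beta,x)$ and $(\beta',x')$ are points of $\mathcal M$ in this neighborhood. Then $G_K(\beta,x)=0=G_K(\beta',x')$, so by (2) the left side equals
$$n^{-1}\psi\{\theta^-(\beta')\}^{\mathsf T}(x'-x)\,\langle\nabla B_{\beta'}(v),\beta-\beta'\rangle.$$
Because $B_\beta(v)=B_{\beta'}(v)=0$, Taylor's theorem shows that this is $O(\|x-x'\|\,\|\beta-\beta'\|^2)$. After shrinking the neighborhood, we conclude that $\beta=\beta'$.

Countably many such neighborhoods cover $\mathcal M$. So only countably many values of $\beta$ occur in $\mathcal M$, and each corresponding $x$ lies in $H_\beta$. ∎

### Proof of Theorem 2

Let $\mathcal V_R$ be the set of $p\times p$ matrices $(\langle u_i,w_j\rangle)$ such that, for each $i$, the vectors $u_i,w_i\in\mathbb R^R$ have disjoint supports. By Theorem 1, if a regular root has no false positive, then the slice $v_3=\cdots=v_D=1$ of $\widehat B$ lies in $\mathcal V_R$. It thus suffices to show that $M_t=(t_i-t_j)$ lies outside the closure of $\mathcal V_R$ for almost every $t$.

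Suppose that $t$ is nonconstant, so that $M_t$ has rank two, and that $M_k\in\mathcal V_R$ converges to $M_t$. Along a subsequence there are fixed coordinate subspaces $E_i\subset\mathbb R^R$ with $u_i^k\in E_i$ and $w_i^k\perp E_i$. We claim that, along a further subsequence, there are invertible matrices $g_k$ such that
$$g_ku_i^k\to(t_i,1,0,\dots,0),\qquad g_k^{-\mathsf T}w_i^k\to(1,-t_i,0,\dots,0).\tag{3}$$

For a given $k$, let $\mathcal U$ and $\mathcal W$ be the spans of the $u_i^k$ and of the $w_i^k$. Express the $u_i^k$ in a basis adapted to $\mathcal U\cap\mathcal W^\perp\subset\mathcal U\subset\mathbb R^R$, and the $w_i^k$ in the dual basis. The two factor matrices become $(U_1,U_2,0)$ and $(0,V_2,V_3)$, where $M_k=U_2V_2^{\mathsf T}$ and both $U_2$ and $V_2$ have full column rank.

Rescaling the first and third blocks makes $U_1$ and $V_3$ smaller than $1/k$ in norm. A change of basis in the middle block makes the columns of $U_2$ and $V_2$ the singular vectors of $M_k$, multiplied by the square roots of the singular values. After reordering columns, a subsequence converges to a rank-two factorization of $M_t$ padded with zeros. Such a factorization is unique up to an invertible $2\times2$ matrix, which proves (3).

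Passing to another subsequence, $g_kE_i$ converges to a subspace $F_i$ for every $i$. By (3), $F_i$ contains $(t_i,1,0,\dots,0)$ and is orthogonal to $(1,-t_i,0,\dots,0)$. So $t_i$ is the only number $\tau$ with $(\tau,1,0,\dots,0)\in F_i$. In particular, $t$ is a semialgebraic function of $(F_1,\dots,F_p)$.

This tuple lies in the closure of the orbit of $(E_1,\dots,E_p)$ under the invertible matrices. Diagonal matrices fix every $E_i$, so the orbit has dimension at most $R^2-R$. Closures and semialgebraic images do not increase the dimension of a semialgebraic set (Bochnak, Coste and Roy, 1998, Section 2.8). There are finitely many choices of the $E_i$, and $R^2-R<p$. The exceptional $t$ therefore form a null set.

For the last assertion, let $s=\lceil\sqrt p\rceil$, pad $t$ to length $s^2$, and index it by pairs in $[s]^2$. Then
$$t_{kl}-t_{k'l'}=\sum_{a=1}^s(t_{kl}-t_{ka})1\{l'=a\}+\sum_{a=1}^s1\{k=a\}(t_{al'}-t_{k'l'}).$$
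Each summand is a function of $(k,l)$ times a function of $(k',l')$, and vanishes when the two pairs coincide. ∎

### The construction for Theorem 3

Set
$$T=\lceil50(D+1)\log p\rceil,\qquad\gamma=\frac1{100D},\qquad q=\lceil128DT/\gamma^2\rceil.$$
A *word* is an element of $\mathbb Z_q^q$. Draw independent uniform words $a_{d,i}$ for $d\in[D]$ and $i\in[p]$. Put $h(v)=\sum_da_{d,v_d}$, let $N(v)$ be the number of zero symbols in $h(v)$, and define
$$B_0(v)=\tfrac12\{N(v)-1\}\{N(v)-2\}.$$

The entries are nonnegative integers. To bound the rank, note that $1\{z\equiv0\bmod q\}=q^{-1}\sum_{j=0}^{q-1}\cos(2\pi jz/q)$, and that the cosine of a sum of $D$ angles expands into $2^{D-1}$ products. Hence $N$ has CP rank at most $2^{D-1}q^2$, and
$$R_0\le(2^{D-1}q^2+1)^2\le C\log^4p.$$

We distinguish three types of voxel. A voxel is *marked* if $N=0$, *null* if $N\in\{1,2\}$, and of the third type if $N\ge3$. The support $S_0$ consists of the voxels that are not null. For a Poisson(1) count, the probabilities of being marked and of not being null are
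$$\alpha=e^{-1}=0.367\ldots,\qquad\kappa=1-\tfrac32e^{-1}=0.448\ldots.$$
For a set $A$ of voxels, define
$$f(A)=\#\{\text{marked voxels in }A\}-7\,\#\{\text{null voxels in }A\}.$$

Finally, call an indexed family of words *expanding* if any $t\le T$ of its members contain at least $0.99tq$ distinct (position, symbol) pairs.

**Lemma 1.** *With probability tending to one, the family $\{h(v)\}_{v\in[p]^D}$ is expanding.*

*Proof.* Let $\Gamma(A)=\{(l,h_l(v)):l\in[q],\,v\in A\}$. For a set $A$ with $2\le|A|\le T$, choose a mode in which $A$ takes the largest number of values, say $k\ge2$. Split $A$ by that coordinate into parts $A^1,\dots,A^k$. Call $A$ *bad* if
$$|\Gamma(A^j)\cap\Gamma(A\setminus A^j)|>\gamma q|A^j|\quad\text{for every }j.$$

Suppose $A$ is bad, and color its parts red or blue at random. By symmetry, with probability at least $1/2$ the blue parts other than $A^j$ account for at least half of the displayed intersection. Independently, $A^j$ is red with probability $1/2$. So there are disjoint sets $J,J'\subset[k]$ with $|J|\ge k/4$ such that, writing $A'=\bigcup_{j\in J'}A^j$,
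$$|\Gamma(A^j)\cap\Gamma(A')|\ge\gamma q|A^j|/2\quad\text{for all }j\in J.\tag{4}$$

Fix $J$ and $J'$. Condition on all words except those of the chosen mode that belong to the parts in $J$. Then $\Gamma(A')$ is fixed, and the sets $h_l(A^j)$ are independent uniform translates of fixed sets. Thus the variables $|h_l(A^j)\cap h_l(A')|/|A^j|$, for $j\in J$ and $l\in[q]$, are independent. They lie in $[0,1]$ and have mean at most $T/q\le\gamma/4$.

By Hoeffding's inequality, (4) has probability at most $\exp(-\gamma^2q|J|/8)\le e^{-4DTk}$. There are at most $3^k$ pairs $(J,J')$, and at most $p^{Dk}k^{DT}\le e^{2DTk}$ sets $A$ with a given $k$. A bad set therefore exists with probability at most $\sum_{k\ge2}(3e^{-2DT})^k\to0$.

Assume there is no bad set. We show by induction on $|A|\le T$ that if $A$ varies in at most $s$ modes, then $|\Gamma(A)|\ge(1-s\gamma)q|A|$. This is clear for a single voxel. Otherwise, some part satisfies
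$$|\Gamma(A)|\ge|\Gamma(A\setminus A^j)|+|\Gamma(A^j)|-\gamma q|A^j|.$$
Since $A^j$ varies in at most $s-1$ modes, the claim follows. Taking $s=D$ proves the lemma. ∎

The next bound is the main probabilistic step. It does not depend on the size of the family.

**Lemma 2.** *Let $(w_u)$ be a fixed finite expanding family and let $b$ be a uniform word. Let $N_u$ count the positions at which $w_u$ and $b$ agree, and put*
$$\Phi=\sum_u\bigl[1\{N_u=0\}-7\cdot1\{N_u\in\{1,2\}\}\bigr].$$
*Then $\Pr(\Phi\ge t)\le e^{-t/50}$ for all integers $1\le t\le T$.*

*Proof.* Let $\mathcal G=\{\Phi\ge t\}$, and suppose that $\Pr(\mathcal G)>e^{-t/50}$. Choose a set of positions $I$ and symbols $b_I^*$ that maximize
$$1.1^{-|I|}\Pr(\mathcal G\mid b_I=b_I^*).$$
Write $\Pr_*$ for the law of $b$ given $b_I=b_I^*$, and let $\nu=\Pr_*(\,\cdot\mid\mathcal G)$. Comparison with $I=\emptyset$ gives $\Pr_*(\mathcal G)>e^{-t/50}$ and $1.1^{|I|}<e^{t/50}$. In particular, $|I|\le t/4\le0.01q$. For distinct positions $l,l'\notin I$ and any symbols $y,y'$, maximality also gives
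$$\nu(b_l=y,\ b_{l'}=y')\le1.21q^{-2}.$$

A word that agrees with $b_I^*$ at some position contributes at most zero to $E_\nu\Phi$. Any other word has $E_\nu\{N_u(N_u-1)\}\le1.21$. For every nonnegative integer $N$,
$$1\{N\in\{1,2\}\}\ge N-N(N-1)/2.$$
So if such a word has $E_\nu N_u\ge3/4$, then $\nu(N_u\in\{1,2\})\ge0.145>1/7$, and it too contributes at most zero. Each remaining word contributes at most one. Since $E_\nu\Phi\ge t$, at least $t$ words satisfy $E_\nu N_u<3/4$.

Choose $t$ of them, and let $Z$ count the positions outside $I$ at which $b$ agrees with at least one of the chosen words. Then $E_\nu Z\le3t/4$. Under $\Pr_*$, the variable $Z$ is a sum of independent indicators. By expansion, its mean is at least $(0.99tq-t|I|)/q\ge0.98t$. Jensen's inequality now gives
$$\Pr\nolimits_*(\mathcal G)\,e^{-3t/16}\le E_*e^{-Z/4}\le\exp\{-0.98(1-e^{-1/4})t\}\le e^{-0.216t}.$$
Hence $\Pr_*(\mathcal G)\le e^{-0.028t}$, a contradiction. ∎

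Choose $\delta\in(0,1/2)$ and an integer $s_0\ge2^D$, depending only on $D$, such that
$$D\delta\log(e/\delta)+11\sqrt\delta<\frac1{1600D},\qquad\kappa^{s_0}<\delta.$$
Put $C_1=100(D+5)$ and $\varphi(A)=\min[\max\{f(A),0\},T]$. Given a mode $d$ and a box $Q$ in the other $D-1$ modes, let $Q_i$ be the slice with cross-section $Q$ and $d$-th coordinate $i$.

**Lemma 3.** *With probability tending to one, the following hold for every mode $d$ and every nonempty box $Q$ in the other modes.*

*(i) For any $s\le s_0$ distinct lines in direction $d$, the proportion of $i\in[p]$ at which they show a given pattern of types equals its probability under independent Poisson(1) counts, up to a uniform $o(1)$ error.*

*(ii) If every side of $Q$ has at most $k$ elements, then fewer than $k$ indices $i$ have $f(Q_i)\ge T$.*

*(iii) $\sum_i\varphi(Q_i)\le C_1p$.*

*(iv) If $|Q|\ge s_0$ and every side of $Q$ has at most $\delta p$ elements, then $\sum_i\varphi(Q_i)1\{Q_i\subset S_0\}\le p/(8D)$.*

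*Proof.* Fix $d$. To a line $u$ in direction $d$, attach the word $w_u=-\sum_{d'\ne d}a_{d',u_{d'}}$. At the $i$-th voxel of that line, $N$ counts the agreements between $w_u$ and $a_{d,i}$. Since $w_u=a_{d,1}-h(u,1)$, Lemma 1 shows that $(w_u)$ is expanding with probability tending to one.

For $u\ne u'$, the difference $w_u-w_{u'}$ is uniform. The two words therefore agree in $k$ or more positions with probability at most $1/k!$. For $k=\lceil q/\sqrt{\log q}\rceil$ we have $\log(k!)/\log p\to\infty$. So, with probability tending to one, every pair agrees in only $o(q)$ positions.

Condition on the words of the other modes, and assume these two properties. The slices $i=1,\dots,p$ are now independent and identically distributed, and Lemma 2 applies to each $f(Q_i)$.

(i) Among $s\le s_0$ words, there are $o(q)$ positions at which two coincide. A uniform word matches one of them at such a position with probability $o(1)$. On the other positions, the match counts are multinomial, with $q-o(q)$ trials and cell probabilities $1/q$. They converge, uniformly over the choice of words, to independent Poisson(1) variables. Now apply Hoeffding's inequality with deviation $p^{-1/3}$, and a union bound over the polynomially many choices of lines and patterns.

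(ii) The failure probability is at most
$$\sum_{k\ge1}p^{(D-1)k}\,p^k\,e^{-kT/50}\le\sum_{k\ge1}p^{-k}\to0.$$

(iii) Lemma 2 gives $Ee^{\varphi(Q_i)/100}\le\sum_{t\ge0}e^{-t/100}<101$. By Markov's inequality and a union bound, the failure probability is at most $2^{Dp}101^pe^{-C_1p/100}\to0$.

(iv) The Poisson limit in (i) gives $\Pr(Q_i\subset S_0)\le\delta$ for large $p$. By the Cauchy–Schwarz inequality,
$$E\exp\bigl[\varphi(Q_i)1\{Q_i\subset S_0\}/200\bigr]\le1+\sqrt{101\delta}\le e^{11\sqrt\delta}.$$
There are at most $(e/\delta)^{D\delta p}$ eligible boxes. The failure probability is therefore at most
$$\exp\bigl[p\{D\delta\log(e/\delta)+11\sqrt\delta-1/(1600D)\}\bigr]\to0.\qquad∎$$

From now on, $p$ is large and we fix a realization that satisfies Lemma 3.

**Lemma 4.** *Every box $A$ satisfies $f(A)\le2DC_1p$. If $A\subset S_0$ and $A$ is not contained in a line, then $A$ has at most $0.9\alpha p$ marked voxels.*

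*Proof.* We first show that every box $A=A_1\times\cdots\times A_D$ satisfies
$$f(A)\le T\sum_d|A_d|.\tag{5}$$
Indeed, Lemma 3(ii), applied to a longest side, gives a slice of $A$ with $f<T$. Delete that slice and repeat until the box is empty.

For the first assertion, take $d=1,\dots,D$ in turn, and delete from the current box all mode-$d$ slices with $f<T$. By Lemma 3(iii), each step lowers $f$ by at most $C_1p$ and leaves at most $C_1p/T$ indices on side $d$. By (5), the final box has $f\le DC_1p$. Thus $f(A)\le2DC_1p$.

For the second assertion, let $Q^d=\prod_{d'\ne d}A_{d'}$. Since $A$ is not contained in a line, $|Q^d|\ge2$ for every $d$. Suppose first that $s=|Q^d|\le s_0$ for some $d$. By Lemma 3(i), the number of marked voxels is at most $\{s\alpha\kappa^{s-1}+o(1)\}p$. This is below $0.9\alpha p$, because $s\kappa^{s-1}\le2\kappa<0.897$ for $s\ge2$.

Otherwise every $Q^d$ has more than $s_0$ elements. Applying Lemma 3(i) to $s_0$ of the corresponding lines gives $|A_d|\le\delta p$ for every $d$. Lemma 3(iv) then applies to every $Q^d$. On subsets of $S_0$, the function $f$ simply counts marked voxels. So the slices of $A$ with fewer than $T$ marked voxels, over all $D$ modes, contain at most $p/8$ marked voxels in total.

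Deleting all these slices leaves a box whose sides have at most $p/(8DT)$ elements, again by Lemma 3(iv). By (5), it contains at most $p/8$ marked voxels. The total is at most $p/4<0.9\alpha p$. ∎

### Proof of Theorem 3

(a) We construct nonnegative weights on $S_0$ with total $p^D$, such that every box inside $S_0$ has weight at most $p$.

Let $v$ and $v'$ differ in every coordinate. For $E\subset[D]$, let $v^E$ be the voxel that agrees with $v'$ on $E$ and with $v$ elsewhere. These $2^D$ voxels are the corners of a cube.

Fix $v$ and choose $v_1',\dots,v_D'$ in turn. The corners with $\max E=d$ lie on $2^{d-1}$ distinct lines in direction $d$, which are determined by the earlier choices. Applying Lemma 3(i) at each step gives the following count, uniformly in $v$. A prescribed pattern of $j$ unmarked and $2^D-1-j$ marked corners, among those other than $v$, occurs for
$$\{(1-\alpha)^j\alpha^{2^D-1-j}+o(1)\}p^D\tag{6}$$
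choices of $v'$.

For unmarked $v$, let $\mathcal C(v)$ be the set of $v'$ for which all the other corners are marked. With $e_i$ the standard basis vectors and $\mathbf 1$ the array of ones, define
$$\omega=\mathbf 1-\sum_{v\text{ unmarked}}\frac1{|\mathcal C(v)|}\sum_{v'\in\mathcal C(v)}(e_{v_1}-e_{v_1'})\circ\cdots\circ(e_{v_D}-e_{v_D'}).$$
Each outer product sums to zero along every line, so every line has weight $p$. An unmarked voxel appears only in the cubes based at that voxel, so its weight is zero.

Now let $u$ be marked and let $E\ne\emptyset$. The pairs $(v,v')$ in the sum with $v^E=u$ correspond bijectively to the cubes based at $u$ in which $u^E$ is the only unmarked corner. For each such pair, the outer product has the value $(-1)^{|E|}$ at $u$. Using (6) with $j=1$ and with $j=0$, we obtain, uniformly in $u$,
$$\omega(u)=1-\frac{1-\alpha}{\alpha}\sum_{E\ne\emptyset}(-1)^{|E|}+o(1)=\frac1\alpha+o(1).$$

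Thus $\omega$ is nonnegative, is supported in $S_0$, and has total $p^D$. A box contained in a line has weight at most $p$. By Lemma 4, any other box inside $S_0$ has weight at most $\{0.9+o(1)\}p\le p$. Hence $\mathrm{bc}(S_0)\ge p^{D-1}$. The reverse inequality holds for every set.

(b) By Lemma 3(i), $|S_0|=\{\kappa+o(1)\}p^D$, and there are $\{\alpha+o(1)\}p^D$ marked voxels. Since $\alpha-\kappa/2>0.14$, a set containing half of $S_0$ contains at least $0.14p^D$ marked voxels. One of the $R$ boxes therefore contains at least $0.14p^D/R$ of them. By Lemma 4, the number of null voxels in that box is at least
$$\frac17\Bigl(\frac{0.14p^D}R-2DC_1p\Bigr)\ge\frac{p^D}{50R}-Cp.\qquad∎$$

### Proof of Proposition 1

Fixing the last $D-2$ coordinates gives $p^{D-2}$ matrices of rank at most $r$. It suffices to treat one of them. Put $\zeta=p^{-1/(r+1)}$. Call a set $J$ of columns *balanced* if every row vanishes either on all of $J$ or on at most $\zeta|J|$ of its members.

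If $J$ is not balanced, pass to the columns on which an offending row vanishes. This keeps more than a fraction $\zeta$ of the columns and lowers the dimension of their span. Hence every nonempty $J$ has a balanced subset of size at least $\zeta^r|J|$. Removing such subsets repeatedly partitions the columns into at most $1+\zeta^{-r}\log p$ balanced sets.

For a balanced set $J$, let $z=\lfloor\zeta|J|\rfloor$ and sample each column with probability $1/(z+1)$. Form the box of the sampled columns and the rows that are nonzero on all of them. It contains any given nonzero entry in the columns $J$ with probability at least $1/\{e(z+1)\}$. By a union bound, $O\{(z+1)\log p\}$ such boxes suffice to cover these entries.

Summing over the partition gives $O\{(\zeta p+\zeta^{-r}\log p)\log p\}=O(p^{1-1/(r+1)}\log^2p)$ boxes. ∎

### Proof of Theorem 4

(a) The set $\mathcal S(\hat\beta)$ is a union of $R$ boxes that contains $\mathrm{supp}(\widehat B)$. By Theorem 1, all its voxels outside $S_0$ are false positives. Both claims now follow from Theorem 3.

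(b) Let $B^*$ minimize the weighted least squares loss $L$ among arrays supported in $S_0$. Since $p$ is fixed, both $B^*-B_0$ and the gradient of $L$ with respect to the full array at $B^*$ are of order $n^{-1/2}$ in probability.

Write $B^*=B_{\beta^*}$ with one term for each line in direction 1. The first factor of that term holds the entries of $B^*$ on the line, and the other factors are standard basis vectors. With probability tending to one, $\mathrm{supp}(B^*)=S_0$ and every nonzero coordinate of $\beta^*$ exceeds $1/2$. These coordinates then lie where the SCAD penalty is constant. Also with probability tending to one, all partial derivatives of $L\{\theta(\beta)\}$ are smaller than $\rho_n$ in absolute value near $\beta^*$.

For $\beta$ near $\beta^*$, let $\beta'$ be obtained by setting to zero the coordinates that vanish in $\beta^*$. SCAD has slope $\rho_n$ near zero, so $F(\beta)\ge F(\beta')$. The array $B_{\beta'}$ is supported in $S_0$, and $\beta'$ has the same penalty as $\beta^*$, so $F(\beta')\ge F(\beta^*)$. Thus $\beta^*$ is a local minimizer. Its residual vector is almost surely nonzero once $nm>|S_0|$, so it is a regular root.

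(c) Let $\mathcal T$ be the set of arrays of unit Frobenius norm and CP rank at most $2R_0$. Unit arrays whose mode matricizations all have rank at most $r$ admit an $\varepsilon$-net of size at most $\{3(D+1)/\varepsilon\}^{r^D+Dpr}$ (Rauhut, Schneider and Stojanac, 2017). By Dudley's inequality, the Gaussian width $w$ of $\mathcal T$ is therefore at most $C\sqrt k$, where $k=p\log^4p$.

Let $\mathcal X$ be the $nm\times p^D$ design matrix. The inequality of Gordon (1988) states that
$$\inf_{\Delta\in\mathcal T}\|\mathcal X\Delta\|\ge\sqrt{nm-1}-w-\tau$$
with probability at least $1-e^{-\tau^2/2}$. Under the assumed sample size, this infimum exceeds $\sqrt{nm}/2$ with probability tending to one.

Given the errors $\epsilon$, the vector $\mathcal X^{\mathsf T}\epsilon/\|\epsilon\|$ is standard normal. Gaussian concentration and the law of large numbers give, with probability tending to one,
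$$\sup_{\Delta\in\mathcal T}\langle\epsilon,\mathcal X\Delta\rangle\le C\sigma\sqrt{nmk}.$$

For $\Delta=\widetilde B-B_0$, the comparison of residual sums of squares yields $\|\mathcal X\Delta\|^2\le2\langle\epsilon,\mathcal X\Delta\rangle$. Hence $\|\Delta\|_F\le C\sigma\sqrt{k/(nm)}$, which is below $1/2$ when the constant in the sample size condition is large enough. Every nonzero entry of $B_0$ is at least one, so thresholding at $1/2$ recovers $S_0$. ∎
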